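\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amsfonts}
\usepackage{hyperref}

\newcommand{\GEM}{\mathsf{GEM}}
\newcommand{\dbeta}{\mathsf{beta}}
\newcommand{\BN}{\mathbb{N}}
\newcommand{\BP}{\mathbb{P}}
\newcommand{\BE}{\mathbb{E}}
\newcommand{\re}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\deq}{\overset{d}{{}={}}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem*{remark*}{Remark}

\begin{document}

\title{When are the maxima of two-parameter GEM samples\\ sums of independent random variables?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The maximum of a size $n$ sample from GEM$(\theta)$ is known to have the law of one plus the $n$th partial sum of a sequence of independent geometric variables. We show that GEM$(\alpha,\theta)$ admits such a representation, with infinitely divisible summands, when $0<\alpha\le1/2$ and $-\alpha<\theta\le0$. Neither of the constants $1/2$ and $0$ can be increased: no sequence of independent summands exists if $\alpha>1/2$, or if $\theta>0$ is fixed and $\alpha>0$ is small enough. We also show, for every $\theta>-\alpha$, that the sample maxima have the same one-dimensional distributions as the maxima of some independent sequence if and only if $\alpha\le1/2$.
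\end{abstract}

\section{Introduction}

The largest of $n$ independent standard exponential variables $\varepsilon_1,\dots,\varepsilon_n$ is distributed as $\varepsilon_1+\varepsilon_2/2+\dots+\varepsilon_n/n$. So one sequence of laws describes both the successive maxima of an independent sequence and the partial sums of another. Pitman and Yakubovich \cite{PY16} found an exchangeable counterpart of this identity. Let $X_1,X_2,\dots$ be sampled from a $\GEM(\alpha,\theta)$ random distribution on the positive integers, as recalled in Section~\ref{sec:GEM}, and put
\[
M_n=\max\{X_1,\dots,X_n\}.
\]
They proved that for $\alpha=0$ there are independent random variables $G_1,G_2,\dots$ such that
\begin{equation}\label{eq:sum}
M_n-1\deq G_1+\dots+G_n\qquad\text{for each }n\in\BN,
\end{equation}
namely geometric variables with means $\theta/i$. In \cite{PY17} they identified the summands with the gaps between order statistics, using Ignatov's Poisson construction \cite{Ig} of $\GEM(0,\theta)$.

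For $\alpha>0$ both papers remark that the representation by independent summands breaks down, and obtain instead a limit law for $n^{-\alpha/(1-\alpha)}M_n$. The sequels describe the sample frequencies ordered by value for all $\alpha$ \cite{PY18}, and the limiting gaps for stick-breaking with identically distributed factors \cite{PY19}. Geometric summands are certainly impossible for $\alpha>0$, because $M_1$ has a power tail. But this does not rule out other summands, and we know of no earlier result on whether they exist.

Call the pair $(\alpha,\theta)$ \textit{additive} if \eqref{eq:sum} holds for some sequence of independent random variables $G_1,G_2,\dots$. Note that the same sequence has to serve for all $n$. Our main result gives a two-dimensional set of additive pairs and limits how far it can be enlarged.

\begin{thm}\label{thm:sum}
Let $0<\alpha<1$ and $\theta>-\alpha$.
\begin{enumerate}
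\item[\rm(i)] The pair $(\alpha,\theta)$ is additive if $\alpha\le1/2$ and $\theta\le0$, and also if $\alpha=1/2$ and $\theta\le1/2$. In these cases the summands $G_i$ are infinitely divisible.
\item[\rm(ii)] No pair with $\alpha>1/2$ is additive.
\item[\rm(iii)] The function $\theta^*(\alpha)=\sup\{\theta:(\alpha,\theta)\text{ is additive}\}$ is bounded on $(0,1/2]$, and
\[
\theta^*(\alpha)\to0\qquad\text{as }\alpha\downarrow0.
\]
\end{enumerate}
\end{thm}

Thus for $\theta\le0$ additivity is equivalent to $\alpha\le1/2$. Part (i) includes the pairs $(\frac12,0)$ and $(\frac12,\frac12)$, which describe the excursion lengths of Brownian motion and of Brownian bridge \cite{CSP}. Part (iii) shows that the theorem of \cite{PY16} is isolated: every pair $(0,\theta)$ with $\theta>0$ is additive, but it has a neighbourhood containing no additive pair with $\alpha>0$. We do not determine the exact set of additive pairs in the remaining region $0<\alpha\le1/2$, $0<\theta\le\theta^*(\alpha)$.

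The corresponding question for maxima of independent variables has a complete answer.

\begin{thm}\label{thm:max}
For $0\le\alpha<1$ and $\theta>-\alpha$ the following are equivalent:
\begin{enumerate}
\item[\rm(a)] $\alpha\le1/2$;
\item[\rm(b)] for each $n\in\BN$ the ratio $\BP[M_{n+1}=k]/\BP[M_n=k]$ is non-decreasing in $k\in\BN$;
\item[\rm(c)] there are independent random variables $Z_1,Z_2,\dots$ such that $M_n\deq\max\{Z_1,\dots,Z_n\}$ for each $n\in\BN$.
\end{enumerate}
\end{thm}

Both theorems concern one-dimensional distributions. The process $(M_n)$ itself is not Markov even for $\alpha=0$ \cite{PY16}.

The positive results come from two properties of the number $N(u)$ of stick-breaking points in $[0,u]$. This variable is Poisson for $\alpha=0$. For $\alpha>0$ its asymptotic behaviour as $u\uparrow1$ was found by Arbel, De Blasi and Pr\"unster \cite{ADP}. In Section~\ref{sec:mix} we show that for $\theta\le0$ its law is a mixture of geometric laws, by means of an exact formula modelled on the representation of positive stable laws due to Kanter \cite{Ka} and Zolotarev \cite{Zo}. In Section~\ref{sec:lr} we show that the laws of $N(u)$ have monotone likelihood ratios for $\alpha\le1/2$, and prove Theorem~\ref{thm:max} and part (ii) of Theorem~\ref{thm:sum}. The threshold $1/2$ has a precedent in the theorem of Simon \cite{Si} that the logarithm of a positive $\alpha$-stable variable has a log-concave density just when $\alpha\le1/2$, although we do not use that result. Parts (i) and (iii) are proved in Sections~\ref{sec:sum} and~\ref{sec:pos}.

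We write $(a)_s=\Gamma(a+s)/\Gamma(a)$, and $B(a,b)$ for the beta function. The symbol $\beta_{a,b}$ stands for a $\dbeta(a,b)$ variable independent of all other variables in the same formula. The coefficient of $z^k$ in a power series $f$ is $[z^k]f$.

\section{The $\GEM$ distribution}\label{sec:GEM}

Fix $0\le\alpha<1$ and $\theta>-\alpha$, and put $c=\theta+\alpha>0$. Take independent $H_i$ with $\dbeta(1-\alpha,\theta+i\alpha)$ distributions and let
\[
R_0=1,\qquad R_k=\prod_{i=1}^k(1-H_i),\qquad Y_k=1-R_k.
\]
The random distribution function $k\mapsto Y_k$ defines the $\GEM(\alpha,\theta)$ distribution \cite{CSP}. Given $(Y_k)$, the sample values $X_1,X_2,\dots$ are independent with this distribution function. With
\[
N(u)=\#\{k\ge1:Y_k\le u\},\qquad 0\le u<1,
\]
we have $M_n-1\deq N(\beta_{n,1})$. As in \cite{PY16} we work with the generating functions
\[
A_n(z)=\sum_{k=1}^\infty F_n(k)z^{k-1}=\frac{\BE z^{M_n-1}}{1-z},\qquad\text{where }F_n(k)=\BP[M_n\le k]=\BE Y_k^n,
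\]
and $M_0=1$ by convention.

Each $M_n-1$ takes values in $\{0,1,\dots\}$ and vanishes with positive probability. So if \eqref{eq:sum} holds, $G_n$ also takes values in $\{0,1,\dots\}$, and its generating function is $A_n/A_{n-1}$. Conversely, if this quotient has non-negative Taylor coefficients then they sum to one. Hence
\begin{equation}\label{eq:crit}
(\alpha,\theta)\text{ is additive}\iff [z^k]\frac{A_n}{A_{n-1}}\ge0\quad\text{for all }n\ge1,\ k\ge0.
\end{equation}
To check this condition we use a classical companion of Kaluza's theorem \cite{Kal}, see \cite[Ths.~22, 23]{Ha}. Its proof is short enough to include.

\begin{lemma}\label{lem:div}
Let $p_k>0$ and $\tilde p_k\ge0$ for $k\ge0$. Suppose that $(p_k)$ is log-convex and that $\tilde p_k/p_k$ is non-decreasing. Then the formal power series $\sum\tilde p_kz^k/\sum p_kz^k$ has non-negative coefficients.
\end{lemma}

\begin{proof}
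The coefficients $d_j$ satisfy $\tilde p_k=\sum_{j\le k}d_jp_{k-j}$. So $d_0\ge0$, and for $k\ge1$
\[
0\le\frac{\tilde p_k}{p_k}-\frac{\tilde p_{k-1}}{p_{k-1}}
=d_k\frac{p_0}{p_k}+\sum_{j<k}d_j\Bigl(\frac{p_{k-j}}{p_k}-\frac{p_{k-1-j}}{p_{k-1}}\Bigr).
\]
The brackets are non-positive by log-convexity, and $d_k\ge0$ follows by induction.
\end{proof}

Multiplying the moments $\BE(1-H_i)^s=(\theta+i\alpha)_s/(\theta+1+(i-1)\alpha)_s$ gives
\begin{equation}\label{eq:mom}
\BE R_k^s=\frac{(\theta+1+k\alpha)_s}{(\theta+1)_s}\prod_{i=1}^k\frac{\theta+i\alpha}{\theta+i\alpha+s},\qquad s\ge0.
\end{equation}
We also need the densities $f_1$ and $f_2$ of $R_1$ and $R_2$. The first is proportional to $r^{c-1}(1-r)^{-\alpha}$. The second is where the threshold $1/2$ appears.

\begin{lemma}\label{lem:J}
The density $f_2(r)$ is proportional to $r^{c-1}J(r)$, $0<r<1$, where
\begin{align}
J(r)&=\int_0^1\Bigl(\frac1{1-r}-t\Bigr)^{2\alpha-1}t^{-\alpha}(1-t)^{-\alpha}\,dt,\label{eq:J}\\
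J'(r)&=(2\alpha-1)B(1-\alpha,1-\alpha)\,r^{\alpha-1}(1-r)^{-2\alpha}.\label{eq:Jprime}
\end{align}
\end{lemma}

\begin{proof}
Since $R_2=R_1(1-H_2)$, its density is proportional to
\[
r^{c-1}\int_r^1v^{2\alpha-1}(1-v)^{-\alpha}(v-r)^{-\alpha}dv,
\]
and the substitution $v=1-(1-r)t$ gives \eqref{eq:J}. To get \eqref{eq:Jprime}, differentiate under the integral sign and apply Euler's formula $\int_0^1(t(1-t))^{a-1}(1-yt)^{-2a}dt=B(a,a)(1-y)^{-a}$ with $a=1-\alpha$ and $y=1-r$.
\end{proof}

\section{Geometric mixtures for $\theta\le0$}\label{sec:mix}

In this section $0<\alpha<1$. The function
\[
S(x)=\frac{\sin\alpha x}{(\sin x)^\alpha},\qquad 0<x<\pi,
\]
has $S'/S=\alpha(\cot\alpha x-\cot x)>0$ and increases from $0$ to $\infty$. So we may define
\[
q(\omega,\varphi)=\frac{S\bigl(\varphi-S^{-1}(\omega S(\varphi))\bigr)}{S(\varphi)}\in(0,1),\qquad 0<\omega<1,\quad0<\varphi<\pi.
\]
Let $\Phi$ be uniform on $(0,\pi)$.

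\begin{thm}\label{thm:mix}
Suppose that $0<\alpha<1$ and $-\alpha<\theta\le0$, or that $\alpha=1/2$ and $-1/2<\theta\le1/2$. Then for $0<u<1$ the law of $N(u)$ is a mixture of geometric laws on $\{0,1,\dots\}$. For $\theta=0$,
\begin{equation}\label{eq:Kanter}
\BP[N(u)\ge k]=\BE\,q\bigl((1-u)^\alpha,\Phi\bigr)^k,\qquad k=0,1,\dots.
\end{equation}
\end{thm}

The proof rests on the following Mellin transform, in which $L(x)=\Gamma(1+x)/\Gamma(1+\alpha x)$. As in Zolotarev's treatment of stable densities, we integrate along a curve on which the relevant analytic function is real.

\begin{lemma}\label{lem:Mellin}
For $s>0$ and $\kappa>-1$,
\begin{equation}\label{eq:Mellin}
\int_0^1s\omega^{s-1}\,\BE\,q(\omega,\Phi)^\kappa\,d\omega=\frac{L(s)L(\kappa)}{L(s+\kappa)}.
\end{equation}
\end{lemma}

\begin{proof}
Fix $\omega$. For $0<\varphi<\pi$ put $b=S^{-1}(\omega S(\varphi))\in(0,\varphi)$ and $a=\varphi-b$, and consider the curve
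\[
v=v(\varphi)=\re^{\ii a}\frac{\sin b}{\sin\varphi}
\]
in the upper half-plane. All powers below are principal. From $\omega=S(b)/S(\varphi)$ and the identity $\re^{\ii x}\sin y+\re^{-\ii y}\sin x=\sin(x+y)$ we get
\[
1-v=\re^{-\ii b}\frac{\sin a}{\sin\varphi},\qquad
\omega v^\alpha=\re^{\ii\alpha a}\frac{\sin\alpha b}{\sin\alpha\varphi},\qquad
1-\omega v^\alpha=\re^{-\ii\alpha b}\frac{\sin\alpha a}{\sin\alpha\varphi}.
\]
Therefore along the curve
\begin{equation}\label{eq:curve}
\frac{1-\omega v^\alpha}{(1-v)^\alpha}=\frac{S(a)}{S(\varphi)}=q(\omega,\varphi),\qquad \arg\frac v{1-v}=\varphi.
\end{equation}
As $\varphi\downarrow0$ we have $v\to v_0=\omega^{1/(1-\alpha)}<1$, because $S(x)\sim\alpha x^{1-\alpha}$. As $\varphi\uparrow\pi$ we have $b\to\pi$ and $a\to0$, so $\omega v^\alpha\to1$ and $v\to v_1=\omega^{-1/\alpha}>1$.

Suppose first that $-1<\kappa<0$. The function
\[
f(v)=(1-\omega v^\alpha)^\kappa(1-v)^{-1-\alpha\kappa}v^{-1}
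\]
is analytic in the upper half-plane. Its singularities at $1$ and $v_1$ are integrable, so its primitive extends continuously to $(0,\infty)$, and the integral of $f$ along the curve equals the integral along the upper side of $[v_0,v_1]$. On the curve $f(v)\,dv=q^\kappa\,d\log(v/(1-v))$, so $\Im(f(v)\,dv)=q^\kappa d\varphi$ by \eqref{eq:curve}. On $(v_0,1)$ the function $f$ is real, and on $(1,v_1)$ its argument is $\pi(1+\alpha\kappa)$. Comparing imaginary parts and using the reflection formula, we find
\[
\BE\,q(\omega,\Phi)^\kappa=\frac1{\Gamma(1+\alpha\kappa)\Gamma(-\alpha\kappa)}
\int_1^{\omega^{-1/\alpha}}(1-\omega v^\alpha)^\kappa(v-1)^{-1-\alpha\kappa}\frac{dv}v.
\]
Now \eqref{eq:Mellin} follows from Tonelli's theorem and the two beta integrals
\begin{align*}
\int_0^{v^{-\alpha}}s\omega^{s-1}(1-\omega v^\alpha)^\kappa d\omega&=v^{-\alpha s}\,\frac{\Gamma(1+s)\Gamma(1+\kappa)}{\Gamma(1+s+\kappa)},\\
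\int_1^\infty v^{-1-\alpha s}(v-1)^{-1-\alpha\kappa}dv&=\frac{\Gamma(1+\alpha s+\alpha\kappa)\Gamma(-\alpha\kappa)}{\Gamma(1+\alpha s)}.
\end{align*}
In particular the left side of \eqref{eq:Mellin} is finite for $-1<\kappa<0$. Since $0<q<1$, it is then analytic in $\Re\kappa>-1$, and the identity extends to this half-plane.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mix}]
Let $\theta\le0$ and put $\delta=-\theta/\alpha\in[0,1)$. Then \eqref{eq:mom} reads
\begin{equation}\label{eq:factor}
\BE R_k^{\alpha s}=\frac{L(s-\delta)}{L(-\delta)L(s)}\cdot\frac{L(s)L(k-\delta)}{L(s+k-\delta)},\qquad k\ge0.
\end{equation}
By the integral formula for the trigamma function,
\[
(\log L)''(x)=\int_0^\infty t\re^{-xt}\Bigl(\frac1{\re^t-1}-\frac1{\re^{t/\alpha}-1}\Bigr)dt
\]
is completely monotone on $(-1,\infty)$. Write the first factor in \eqref{eq:factor} as $\re^{-\lambda(s)}$. Then $\lambda(0)=0$, and $\lambda'(s)=\int_0^\delta(\log L)''(s-y)\,dy$ is completely monotone. By \cite[Sec.~XIII.4]{Fe} this factor equals $\BE W^s$ for a random variable $W\in(0,1]$, which we take independent of $\Phi$. Now Lemma~\ref{lem:Mellin} shows that the two sides of
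\begin{equation}\label{eq:mix}
\BP[R_k^\alpha\ge\omega]=\BE\bigl[q(\omega/W,\Phi)^{k-\delta};\,W>\omega\bigr],\qquad k=0,1,\dots,
\end{equation}
have the same integral against $s\omega^{s-1}d\omega$ on $(0,1)$ for every $s>0$. So \eqref{eq:mix} holds for almost every $\omega$.

For such $\omega$ the left side of \eqref{eq:mix}, which equals $1$ for $k=0$, is the moment sequence of a probability measure on $[0,1]$. It is continuous in $\omega\in(0,1)$, so by weak compactness it is such a moment sequence for every $\omega$. The measure has no atom at $1$ because $R_k\to0$. As $\{N(u)\ge k\}=\{R_k^\alpha\ge(1-u)^\alpha\}$, this means that $N(u)$ is mixed geometric. If $\theta=0$ then $W=1$ and both sides of \eqref{eq:mix} are continuous, which gives \eqref{eq:Kanter}.

Finally let $\alpha=1/2$ and $c=\theta+1/2\le1$. Then $R_k\deq\beta_{c,k/2}\deq\gamma_c/(\gamma_c+\gamma_{k/2})$ for independent gamma variables with the indicated shapes. Also $\gamma_c\deq V\gamma_1$, where $V=\beta_{c,1-c}$ for $c<1$ and $V=1$ for $c=1$. Hence
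\[
\BP[N(u)\ge k]=\BP\Bigl[\gamma_1\ge\frac{1-u}{uV}\gamma_{k/2}\Bigr]=\BE\Bigl(1+\frac{1-u}{uV}\Bigr)^{-k/2},
\]
which is again a geometric mixture.
\end{proof}

\begin{remark*}
As $\epsilon\downarrow0$,
\[
1-q(\epsilon^\alpha,\varphi)\sim\Bigl(\frac\epsilon\alpha\Bigr)^{\alpha/(1-\alpha)}
\frac{(\sin\alpha\varphi)^{\alpha/(1-\alpha)}\sin(1-\alpha)\varphi}{(\sin\varphi)^{1/(1-\alpha)}}.
\]
The last factor is Zolotarev's function. So \eqref{eq:Kanter} yields the limit law of $N(1-\epsilon)$ found in \cite{ADP}, for $\theta=0$, with the stable variable written in Kanter's form.
\end{remark*}

\section{Likelihood ratios and the threshold $\alpha=1/2$}\label{sec:lr}

The results of this section hold for all $\theta>-\alpha$. We use the standard fact \cite{Kar} that if a family of densities increases with a parameter in the likelihood ratio order, then the mean of a non-decreasing function is non-decreasing in that parameter.

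\begin{lemma}\label{lem:lr}
If\/ $0\le\alpha\le1/2$, then for each $k\ge0$ the ratio $\BP[N(u)=k+1]/\BP[N(u)=k]$ is non-decreasing in $u\in(0,1)$.
\end{lemma}

\begin{proof}
Let $\xi_k=-\log R_k$, and for $k\ge1$ let $h_k$ be its density. Put $P_k(x)=\BP[\xi_k\le x<\xi_{k+1}]$. This is zero for $x<0$, and equals $\BP[N(1-\re^{-x})=k]>0$ for $x>0$. We must show that $P_{k+1}/P_k$ is non-decreasing on $(0,\infty)$. Indicating the parameter $\theta$ by a superscript, we have
\begin{equation}\label{eq:conv}
P^\theta_{k+j}=h_j^\theta*P_k^{\theta+j\alpha}.
\end{equation}

The function $\re^{cx}h_1(x)$ is proportional to $(1-\re^{-x})^{-\alpha}$, so it is non-increasing and log-convex. The function $\re^{cx}h_2(x)$ is proportional to $J(\re^{-x})$. By \eqref{eq:Jprime} its derivative is a positive multiple of $(1-2\alpha)\re^{-\alpha x}(1-\re^{-x})^{-2\alpha}$, so it is non-decreasing and concave. These properties pass to
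\[
V_j(x)=\re^{cx}\BP[\xi_j>x]=\int_0^\infty\re^{-ct}\,\re^{c(x+t)}h_j(x+t)\,dt,\qquad j=1,2.
\]
It follows that on the positive half-line $P_0=\re^{-cx}V_1$ is log-convex, while $h_2$ and $P_1=\re^{-cx}(V_2-V_1)$ are log-concave. Moreover $P_1/P_0=V_2/V_1-1$ is non-decreasing, which is the case $k=0$.

For $k=1$, apply Lemma~\ref{lem:div} to $p_j=P_0^{\theta+\alpha}(j\epsilon)$ and $\tilde p_j=P_1^{\theta+\alpha}(j\epsilon)$, where $\epsilon>0$. It shows that $\sum\tilde p_j\re^{-sj\epsilon}/\sum p_j\re^{-sj\epsilon}$ is the Laplace transform of a positive measure. As $\epsilon\downarrow0$ this converges, for each $s>0$, to the quotient of the Laplace transforms of $P_1^{\theta+\alpha}$ and $P_0^{\theta+\alpha}$. By the continuity theorem \cite[Sec.~XIII.1]{Fe} the limit is the Laplace transform of a positive measure $\mu$ on $[0,\infty)$. Now \eqref{eq:conv} with $j=1$ gives $P_2^\theta=P_1^\theta*\mu$, and this holds everywhere because both sides are continuous. So
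\[
\frac{P_2(x)}{P_1(x)}=\int\frac{P_1(x-t)}{P_1(x)}\,\mu(dt),
\]
and the integrand is non-decreasing in $x>0$ because $P_1$ is log-concave.

Lastly, by \eqref{eq:conv} with $j=2$, the ratio $P^\theta_{k+3}(x)/P^\theta_{k+2}(x)$ is the mean of $P_{k+1}^{\theta+2\alpha}(t)/P_k^{\theta+2\alpha}(t)$ under the density proportional to $h_2^\theta(x-t)P_k^{\theta+2\alpha}(t)$. Since $h_2^\theta$ is log-concave, these densities increase with $x$ in the likelihood ratio order. Hence the claim for $k$ and all $\theta$ implies the claim for $k+2$ and all $\theta$.
\end{proof}

\begin{corollary}\label{cor:lr}
If\/ $0\le\alpha\le1/2$, $b>0$ and $0<s<t$, then $\BP[N(\beta_{t,b})=k]/\BP[N(\beta_{s,b})=k]$ is non-decreasing in $k$.
\end{corollary}

\begin{proof}
The quotient $\BP[N(\beta_{t,b})=k+1]/\BP[N(\beta_{t,b})=k]$ is the mean of the ratio in Lemma~\ref{lem:lr} under the density proportional to $u^{t-1}(1-u)^{b-1}\BP[N(u)=k]$. So it is non-decreasing in $t$, which is equivalent to the claim.
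\end{proof}

Above $1/2$ the monotonicity already fails for the two smallest values of $M_n$.

\begin{lemma}\label{lem:fail}
If $\alpha>1/2$, then for infinitely many $n$
\begin{equation}\label{eq:fail}
\frac{F_n(2)}{F_n(1)}<\frac{F_{n-1}(2)}{F_{n-1}(1)}.
\end{equation}
\end{lemma}

\begin{proof}
Since $F_n(k)=\int_0^1(1-r)^nf_k(r)\,dr$ for $k=1,2$, we have
\[
\frac{F_n(2)}{F_n(1)}=\BE\,g(\beta_{c,n+1-\alpha}),
\]
where $g=f_2/f_1$ is a positive multiple of $(1-r)^\alpha J(r)$. By \eqref{eq:J}, $J$ is continuous at $0$ and $J(r)=O((1-r)^{1-2\alpha})$. So $g$ is bounded and the ratio tends to $g(0)$. By \eqref{eq:Jprime} and the inequality $(1-r)^\alpha\ge1-r$, there are $C_1,C_2>0$ with
\[
g(r)\ge g(0)+C_1r^\alpha-C_2r,\qquad0<r<1.
\]
As $\BE\beta_{c,n+1-\alpha}^\alpha\sim(c)_\alpha n^{-\alpha}$ and $\BE\beta_{c,n+1-\alpha}\sim c/n$, the ratio exceeds its limit for all large $n$. So it cannot be eventually non-decreasing.
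\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:max} and of Theorem~\ref{thm:sum}\/{\rm(ii)}]
Corollary~\ref{cor:lr} with $b=1$ shows that (a) implies (b). If (b) holds, the ratio of partial sums $F_n(k)/F_{n-1}(k)$ is also non-decreasing in $k$, and this is trivially so for $n=1$. The ratio tends to $1$, so it can be taken as the distribution function of $Z_n$, which gives (c). Conversely, (c) forces $\BP[Z_n\le k]=F_n(k)/F_{n-1}(k)$, and then \eqref{eq:fail} would mean $\BP[Z_n\le2]<\BP[Z_n\le1]$. So (c) implies (a). Inequality \eqref{eq:fail} also says that $[z]\,(A_n/A_{n-1})<0$, so by \eqref{eq:crit} no pair with $\alpha>1/2$ is additive.
\end{proof}

\section{Construction of the summands}\label{sec:sum}

For $\alpha=0$ the process $N$ has independent increments, and \cite[Th.~2]{PY16} extends \eqref{eq:sum} to $N(\beta_{n,b})$. Both facts have counterparts here. Put $\beta_{0,b}=0$.

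\begin{thm}\label{thm:process}
Suppose that $0<\alpha\le1/2$ and $-\alpha<\theta\le0$, or that $\alpha=1/2$ and $-1/2<\theta\le1/2$. Let $b>0$. Then each of the families
\[
(N(u),\ 0\le u<1)\qquad\text{and}\qquad(N(\beta_{t,b}),\ t\ge0)
\]
has the same one-dimensional distributions as a non-decreasing integer valued process with independent, infinitely divisible increments.
\end{thm}

\begin{proof}
Consider the second family and let $\phi_t(z)=\BE z^{N(\beta_{t,b})}$. For $s>0$ the variable $N(\beta_{s,b})$ is mixed geometric by Theorem~\ref{thm:mix}. Its probabilities, which are positive, have the form $\int(1-x)x^k\nu(dx)$ and so are log-convex in $k$. By Corollary~\ref{cor:lr} and Lemma~\ref{lem:div}, $\phi_t/\phi_s$ is a probability generating function for $0<s<t$. The same is true for $s=0$, since $\phi_0=1$.

These quotients form a consistent family of laws for independent increments, so the required process exists by Kolmogorov's extension theorem. It is continuous in probability because $\phi_t(z)$ is continuous in $t\ge0$. Hence its increments are infinitely divisible \cite[Th.~9.1]{Sa}. The first family is treated in the same way, with Lemma~\ref{lem:lr} in place of Corollary~\ref{cor:lr}.
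\end{proof}

Theorem~\ref{thm:sum}(i) follows on taking $b=1$ and letting $G_n$ be the increment over $[n-1,n]$.

\begin{remark*}
For $\alpha=1/2$ one has $F_n(k)=(k/2)_n/(k/2+\theta+1/2)_n$, so in Theorem~\ref{thm:max}
\[
\BP[Z_n\le k]=\frac{k+2n-2}{k+2n+2\theta-1},\qquad k\in\BN.
\]
For $\GEM(\frac12,0)$ the summand $G_1$ takes the values $0,1,2,\dots$ with probabilities $\frac12,\frac16,\frac1{12},\dots$, and $G_2$ takes them with probabilities $\frac34,\frac1{15},\frac{13}{360},\dots$.
\end{remark*}

\section{Obstructions for $\theta>0$}\label{sec:pos}

It remains to prove Theorem~\ref{thm:sum}(iii). We first bound $\theta$, by considering the zeros of $A_n$. Then we expand $A_n/A_{n-1}$ about $\alpha=0$ and find a negative coefficient.

\begin{lemma}\label{lem:zero}
If $\alpha>0$ and $(\alpha,\theta)$ is additive, then
\begin{equation}\label{eq:ainf}
a_\infty(z)=\BE\bigl(1-z\beta_{1,c}^\alpha\bigr)^{-1-c/\alpha}
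\end{equation}
has no zeros in the disc $|z|<1/5$.
\end{lemma}

\begin{proof}
Condition on values of $X_1,\dots,X_{n-1}$ that are all at most $k$. Let $r_i$ of them exceed $i$, so that $r_0=n-1$ and $r_k=0$. The $H_i$ are then independent with $\dbeta(1-\alpha+r_{i-1}-r_i,\theta+i\alpha+r_i)$ distributions, and the conditional mean of $R_k$ is
\[
\frac{\theta+k\alpha}{\theta+n}\prod_{i=1}^{k-1}\frac{\theta+i\alpha+r_i}{\theta+1+i\alpha+r_i}
\ge\frac{\theta+1}{\theta+n}\,\BE R_k\ge\frac{\theta+1-k(1-\alpha)}{\theta+n}.
\]
Here we first replaced each $r_i$ by $0$ and then used $\BE R_k\ge1-k\BE H_1$. Consequently
\[
\frac{F_n(k)}{F_{n-1}(k)}=1-\BE[R_k\,|\,M_{n-1}\le k]\le\frac{n-1+k(1-\alpha)}{\theta+n},
\]
with equality for $k=1$. Put $a_n(z)=A_n(z)/A_n(0)=\sum_ja_{n,j}z^j$. Since $(1-\alpha)/(n-\alpha)\le1/n$, we obtain
\[
a_{n,j}\le(1+j/n)\,a_{n-1,j}.
\]
As $a_{0,j}=1$, this implies $1\le a_{n-1}(x)\le(1-x)^{-n}$ for $0\le x<1$. With $\rho=1/5$, the convexity of $t\mapsto\log a_{n-1}(\re^t)$ now gives
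\[
\frac{a_n(\rho)}{a_{n-1}(\rho)}\le1+\frac{\rho\,a_{n-1}'(\rho)}{n\,a_{n-1}(\rho)}
\le1+\frac{\log a_{n-1}(\re\rho)}n\le1-\log(1-\re/5)<2.
\]
By additivity $a_n/a_{n-1}$ has non-negative coefficients, and its constant term is $1$. So it differs from $1$ by less than $1$ on $|z|\le\rho$. By induction no $a_n$ vanishes on this disc.

Next let $n\to\infty$. For $0<v\le1$, the quantity $n^c\BE(1-vR_1)^n$ converges to $v^{-c}\Gamma(c)/B(c,1-\alpha)$. It is bounded by a constant times $v^{-c}$, because $\BP[R_1\le r]=O(r^c)$. Since $R_{j+1}/R_1$ is independent of $R_1$, dominated convergence yields
\[
a_{n,j}\to\BE\Bigl(\frac{R_{j+1}}{R_1}\Bigr)^{-c}
=\prod_{i=1}^j\frac{\Gamma(i\alpha)\Gamma(c+1+(i-1)\alpha)}{\Gamma(c+i\alpha)\Gamma(1+(i-1)\alpha)}
=\frac{(1+c/\alpha)_j}{j!}\,\frac{(1)_{j\alpha}}{(1+c)_{j\alpha}}.
\]
The limit is $[z^j]a_\infty$. By additivity $a_{n,j}$ is non-decreasing in $n$, so $a_n\to a_\infty$ uniformly on $|z|\le\rho$. As $a_\infty(0)=1$, Hurwitz's theorem completes the proof.
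\end{proof}

\begin{corollary}\label{cor:bounded}
The function $\theta^*$ is bounded on $(0,1/2]$.
\end{corollary}

\begin{proof}
Otherwise there is a sequence of additive pairs with $0<\alpha\le1/2$ and $2\le c\to\infty$. By Lemma~\ref{lem:zero}, $\alpha\log a_\infty(z)=\sum_{k\ge1}\ell_kz^k$ is analytic for $|z|<1/5$. By \eqref{eq:ainf} its real part there is at most $(c+\alpha)\log(5/4)\le c/2$. Carath\'eodory's coefficient inequality gives $|\ell_k|\le5^kc$. So the coefficient of $t^k$ in
\[
f(t)=\alpha\log a_\infty(-tc^{\alpha-1})
\]
is at most $5^kc^{1-k/2}$ in modulus. The coefficient of $t$ is $-(1+\alpha/c)\BE(c\beta_{1,c})^\alpha$. It lies in $[-3/2,-1/4]$, because $\BE[c\beta_{1,c}]\le1$ and $\BP[c\beta_{1,c}>1]=(1-1/c)^c\ge1/4$. Thus along a subsequence $f$ converges pointwise on $[0,\infty)$ to a non-constant polynomial of degree at most two.

On the other hand, for $t\ge1$ the event $\{c\beta_{1,c}\le t^{-1/\alpha}\}$ has probability at least $1-\exp(-t^{-1/\alpha})\ge t^{-1/\alpha}/2$, and on it $tc^{\alpha-1}\beta_{1,c}^\alpha\le1/c$. So by \eqref{eq:ainf}
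\[
0\ge f(t)\ge-\log t-\alpha\log2-(c+\alpha)\log(1+1/c)\ge-\log t-2.
\]
No non-constant polynomial satisfies these bounds for all $t\ge1$.
\end{proof}

From now on $\theta>0$ and $w=\theta(1-z)$. Each $F_n(k)$ is a rational function of $(\alpha,\theta)$, regular for $0\le\alpha<1$, and we differentiate power series in $z$ with respect to $\alpha$ coefficient by coefficient. The next lemma takes the generating function computation of \cite{PY16} one order further.

\begin{lemma}\label{lem:deriv}
At $\alpha=0$, for $n\ge1$,
\[
\frac{A_n}{A_{n-1}}=\frac n{n+w},\qquad
\frac\partial{\partial\alpha}\frac{A_n}{A_{n-1}}=\frac{n\,\Psi_n(z)}{(n+w)^2},
\]
where
\[
\Psi_n(z)=z-1-zw\sum_{i=1}^n\frac1{i+w}+Q_n(w),\qquad
Q_n(w)=-w+\sum_{m=2}^n\frac{(w)_m}{m(m-1)(\theta+1)_{m-1}}.
\]
\end{lemma}

\begin{proof}
Write $\Delta_n[x_j]=\sum_{j=0}^n(-1)^j\binom njx_j$, so that $F_n(k)=\Delta_n[\BE R_k^j]$. We use the elementary identities
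\begin{gather}
b_n:=\Delta_n\Bigl[\frac1{j+w}\Bigr]=\frac{n!}{(w)_{n+1}},\qquad
\Delta_n\Bigl[\frac1{(j+w)^2}\Bigr]=b_n\sum_{i=0}^n\frac1{i+w},\label{eq:pf}\\
(n+w)\Delta_n[x_j]-n\Delta_{n-1}[x_j]=\Delta_n[(j+w)x_j].\label{eq:rec}
\end{gather}
Put $\eta_j=\sum_{l=1}^j1/(\theta+l)$ and $y_j=(\theta+j)\eta_j$. By \eqref{eq:mom}, at $\alpha=0$
\[
\BE R_k^j=\Bigl(\frac\theta{\theta+j}\Bigr)^k,\qquad
\frac\partial{\partial\alpha}\log\BE R_k^j=k\eta_j+\frac{k(k+1)}2\,\frac j{\theta(\theta+j)}.
\]
Summing against $z^{k-1}$ gives $A_n=\theta b_n$, which proves the first claim, and
\[
\dot A_n:=\frac{\partial A_n}{\partial\alpha}=\Delta_n\Bigl[\frac{\theta y_j}{(j+w)^2}+\frac{j(\theta+j)}{(j+w)^3}\Bigr].
\]
We have $y_0=0$, $y_1=1$ and $y_{j+2}-2y_{j+1}+y_j=1/(\theta+1+j)$. So $\Delta_0[y_j]=0$, $\Delta_1[y_j]=-1$, and $\Delta_m[y_j]=(m-2)!/(\theta+1)_{m-1}$ for $m\ge2$. Since $(n+w)b_n=nb_{n-1}=n!/(w)_n$, induction using \eqref{eq:rec} gives
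\[
\Delta_n\Bigl[\frac{y_j}{j+w}\Bigr]=b_n\sum_{m=0}^n\Delta_m[y_j]\frac{(w)_m}{m!}=b_nQ_n(w).
\]
Also $j(\theta+j)=(j+w)^2+(\theta-2w)(j+w)-\theta zw$. Hence by \eqref{eq:rec} and \eqref{eq:pf}
\[
(n+w)\dot A_n-n\dot A_{n-1}
=\theta b_n\Bigl(Q_n(w)+2z-1-zw\sum_{i=0}^n\frac1{i+w}\Bigr)=\theta b_n\Psi_n(z).
\]
Dividing by $(n+w)A_{n-1}$ yields the second claim.
\end{proof}

\begin{lemma}\label{lem:error}
Fix $k\ge1$ and a compact set $I\subset(0,\infty)$. There is a constant $C$ such that for $n\ge8$, $\theta\in I$ and $0\le\alpha\le1/\log n$
\[
\Bigl|\frac{\partial^2}{\partial\alpha^2}[z^k]\frac{A_n}{A_{n-1}}\Bigr|\le C(\log n)^C.
\]
\end{lemma}

\begin{proof}
The coefficient is a polynomial, depending only on $k$, in the ratios $F_m(i)/F_{n-1}(1)$ with $m\in\{n-1,n\}$ and $i\le k+1$. Classify the samples of size $m$ by the numbers $r_l$ of values exceeding $l$. This expresses $F_m(i)$ as a linear combination, with positive multinomial coefficients, of the products
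\[
\prod_{l=1}^i\frac{(1-\alpha)_{r_{l-1}-r_l}\,(\theta+l\alpha)_{r_l}}{(\theta+1+(l-1)\alpha)_{r_{l-1}}},
\qquad m=r_0\ge r_1\ge\dots\ge r_i=0.
\]
Each product is positive, and the first two $\alpha$-derivatives of its logarithm are uniformly $O(\log n)$. So the $j$th derivative of $F_m(i)$ is $O(F_m(i)\log^jn)$ for $j=1,2$. In particular, for $\alpha\le1/\log n$ the value of $F_m(i)$ is within a constant factor of its value at $\alpha=0$. At $\alpha=0$ the ratios above are $O(\log^kn)$, because $F_n(1)\le F_{n-1}(1)$ and
\[
\frac{A_m(z)}{A_m(0)}=\frac1{1-z}\prod_{l=1}^m\Bigl(1-\frac{\theta z}{\theta+l}\Bigr)^{-1}.
\]
Thus the ratios and their first two derivatives are bounded by powers of $\log n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sum}\/{\rm(iii)}]
By part (i) and Corollary~\ref{cor:bounded}, $\theta^*$ is non-negative and bounded. So it is enough to show, for each $\theta_0>0$, that pairs with $\alpha>0$ close enough to $(0,\theta_0)$ are not additive. Consider
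\[
\Psi(z)=Q_\infty(w)+zw^2\sum_{i=1}^\infty\frac1{i(i+w)},\qquad\psi_k(\theta)=[z^k]\Psi,
\]
where $Q_\infty=\lim_n Q_n$. The $m$th term of the series for $Q_\infty$ is $O(m^{-2-\theta\Re z})$, locally uniformly in $(z,\theta)$. So $\Psi$ is analytic in the strip $-1/\theta<\Re z<1+1/\theta$, and $\psi_k(\theta)$ is continuous in $\theta$.

As $z\downarrow-1/\theta$ we have $w\uparrow\theta+1$, and the $m$th term of $Q_\infty$ increases to $(\theta+m)/(m(m-1))$. Hence $\Psi(z)\to\infty$. The Taylor series of $\Psi$ therefore has radius of convergence exactly $1/\theta$, while the point $z=1/\theta$ is regular. By Pringsheim's theorem infinitely many of its coefficients are negative. Fix $k\ge4$ with $\psi_k(\theta_0)<0$.

Near $z=0$, locally uniformly in $\theta$,
\[
\Psi_n(z)=z-1-zw\sum_{i=1}^n\frac1i+\Psi(z)+o(1),\qquad n\to\infty.
\]
The terms preceding $\Psi$ form a quadratic polynomial in $z$ with coefficients $O(\log n)$, and $n^2/(n+w)^2=1+O(1/n)$. So by Lemma~\ref{lem:deriv} the $\alpha$-derivative of $[z^k](A_n/A_{n-1})$ at $\alpha=0$ is $(\psi_k(\theta)+o(1))/n$, whereas the coefficient itself is $O(n^{-k})$ at $\alpha=0$.

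Now let $(\alpha,\theta)\to(0,\theta_0)$ with $\alpha>0$, and choose $n=\lceil\alpha^{-1/2}\rceil$. Taylor's formula and Lemma~\ref{lem:error} give
\[
[z^k]\frac{A_n}{A_{n-1}}=O(n^{-k})+\frac\alpha n\bigl(\psi_k(\theta_0)+o(1)\bigr)+O\bigl(\alpha^2(\log n)^C\bigr)
=\frac{\psi_k(\theta_0)+o(1)}{n^3}.
\]
This is eventually negative, so by \eqref{eq:crit} the pair is not additive.
\end{proof}

\end{document}
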